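\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\wn}[1]{|#1|_{\mathrm w}}

\title{Sampling Components and Blocks Together\\ Is Provably Faster Than Sampling Either}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly stochastic methods minimize an average of $n$ convex functions of $k$ blocks of variables by evaluating one block of one component gradient at a time. Their known guarantees do not improve on the better of accelerated variance reduction and accelerated coordinate descent. We give a method that improves on both. For a quadratic objective with optimal strong convexity $\mu$, it uses $\Ot(nk+k\sqrt{nL/\mu})$ partial gradients, where $L$ is a bulk constant that disregards large Hessian eigenvalues whose eigenvectors are spread over the blocks. For convex objectives with Lipschitz Hessians, the bound gains only a term of lower order in $1/\mu$. The saving over every method that samples only components or only blocks can reach $\sqrt n$, up to logarithms. In terms of the three customary Lipschitz constants, we determine the complexity of ill-conditioned quadratics up to logarithms: it is $k\sqrt{n\min\{L_{nor},\sqrt nL_{res},nL_{\max}\}/\mu}$. The new middle rate is attained with a lock-free inner loop. The analysis contracts the largest eigenvalue of the second moment of the error instead of its trace. This costs a logarithm of the dimension, and we prove that no dimension-free bound of the same form is possible.
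\end{abstract}

\noindent\textbf{Keywords:} stochastic optimization, block coordinate descent, variance reduction, oracle complexity, lock-free

\section{Introduction}
Two kinds of sampling are widely used in large scale convex optimization. Variance reduction samples the terms of a sum \citep{johnson,katyusha}, and coordinate descent samples the variables \citep{nesterov12,apcg}. Both have accelerated versions, and both have lock-free parallel versions \citep{liu,mania,zhou}.

When the sample size and the dimension are both large, it is natural to sample in both ways. \citet{wang}, \citet{zhao} and \citet{s2cd} proposed such doubly stochastic methods with linear convergence, and \citet{gjs} gave a general framework based on smoothness matrices. \citet{shen} and \citet{dscovr} added acceleration. Our starting point is the lock-free method AsySBCDVR of \citet{gu}, whose purpose is to scale in the sample size and the dimension at once.

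The common problem is
\begin{equation}\label{problem}
\min_{x\in\R^d}F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where the $f_i$ are smooth and convex, $g$ is a known convex function, and the coordinates are divided into $k$ blocks. A \emph{query} returns block $j$ of $\nabla f_i(x)$, and a \emph{pass} is $nk$ queries. \citet{gu} describe the components by three constants $L_{\max}\le L_{res}\le L_{nor}$, recalled in Section \ref{sec:prelim}. For a $\mu$-strongly convex problem, accelerated variance reduction and accelerated coordinate descent use
\begin{equation}\label{parents}
\Ot\Big(nk+k\sqrt{nL_{nor}/\mu}\Big)\qquad\text{and}\qquad\Ot\Big(nk+nk\sqrt{L_{\max}/\mu}\Big)
\end{equation}
queries, respectively. The first saves a factor $\sqrt n$ but pays for the largest Hessian eigenvalue. The second avoids that eigenvalue but gives up the factor $\sqrt n$. The accelerated doubly stochastic bounds cited above have the first form, with a constant at least $L_{nor}$. We know of no earlier result in this oracle model that improves on both bounds in (\ref{parents}) by a polynomial factor.

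In this paper, we give an accelerated doubly stochastic method with variance reduction (AccDSVR) that does so. Our results are as follows.
\begin{enumerate}
\item \textbf{A faster rate.} In the first bound of (\ref{parents}), $L_{nor}$ can be replaced by a bulk constant $L\le\min\{L_{nor},\sqrt nL_{res}\}$ (Theorem \ref{thm:upper}). This holds for quadratics and, up to a lower-order term, for objectives with Lipschitz Hessians. In particular, $\Ot(nk+kn^{3/4}\sqrt{L_{res}/\mu})$ queries suffice for quadratics.
\item \textbf{A separation.} On some classes, every algorithm restricted to one kind of sampling needs $\sqrt n$ times as many queries as AccDSVR, up to logarithms (Corollary \ref{cor:sep}).
\item \textbf{Optimality.} Let $L_*=\min\{L_{nor},\sqrt nL_{res},nL_{\max}\}$ and $\mu\le L_*/n$. Every randomized algorithm needs $\Omega(k\sqrt{nL_*/\mu})$ queries on quadratics of polynomial dimension (Theorem \ref{thm:lower}). Thus the better of AccDSVR and accelerated coordinate descent is optimal up to logarithms.
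\item \textbf{The role of the dimension.} Our upper bounds contain $\log d$. In exponentially large dimension the improvement is impossible (Theorem \ref{thm:dim}), so no dimension-free analysis could have established it.
\end{enumerate}

The main idea is to change the quantity that contracts. Let $M$ be an unbiased random estimator of a Hessian and let $e$ be the error. The usual analysis follows $\E\|e\|^2$ and needs a bound on $\E M^\top M$. We follow $\|\E ee^\top\|$, which needs a bound on $\E MM^\top$. A block of a gradient gives a nonsymmetric estimator, for which the second matrix can be $k$ times smaller in norm. We then build an estimator that separates the large eigenvalues from the small ones without computing either.

Second-moment recursions are familiar from least squares \citep{defossez,jain} and from the stability theory of random linear systems \citep{costa}. The exponent $3/4$ also occurs, with $L_{nor}$, for sums of nonconvex functions \citep{katyushax}. We use the random telescoping of \citet{rhee}, and our outer loop adapts \citet{nesterov08} with the error criterion of \citet{ms}. \citet{yue} pass from quadratics to Lipschitz Hessians in a similar way for zeroth-order methods. Lower bounds for whole component gradients are due to \citet{ws}; for a single quadratic, see \citet{dem} and \citet{shamir}.

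Our results count queries in exact arithmetic. Unlike \citet{gu}, we do not treat a nonsmooth $g$.

Section \ref{sec:prelim} states the assumptions and Section \ref{sec:alg} describes AccDSVR. Section \ref{sec:conv} proves the rates, Section \ref{sec:opt} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $P_j$ be the orthogonal projection onto block $j$. Matrix norms are spectral unless marked $F$, and $C$ denotes a universal constant.

\medskip\noindent\textbf{Optimal Strong Convexity:} We assume that the solution set $S$ of (\ref{problem}) is nonempty, with optimal value $F^*$, and that a bound $R\ge\operatorname{dist}(x_0,S)$ is known. The following condition is needed only for the linear rate.
\begin{assumption}[Optimal strong convexity]\label{ass:osc}
There is $\mu>0$ such that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,S)^2$ for all $x$.
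\end{assumption}

\noindent\textbf{Lipschitz Smoothness:} We write the constants of \citet{gu} in terms of Hessians.
\begin{definition}[Normal, block restricted and block coordinate constants]
For all $i,j,x$,
\[
\|\nabla^2f_i(x)\|\le L_{nor},\qquad\|\nabla^2f_i(x)P_j\|\le L_{res},\qquad\|P_j\nabla^2f_i(x)P_j\|\le L_{\max}.
\]
\end{definition}
The smallest such constants satisfy
\begin{equation}\label{admissible}
L_{\max}\le L_{res}\le L_{nor}\le\min\{\sqrt kL_{res},\,kL_{\max}\}.
\end{equation}
For $H\succeq0$, let $H_{>L}$ be the matrix obtained by replacing all eigenvalues in $[0,L]$ by zero.
\begin{definition}[Bulk constant]
A number $L>0$ is a bulk constant if
\[
\|(\nabla^2f_i(x))_{>L}\,P_j\|\le L/\sqrt n\qquad\text{for all }i,j,x.
\]
\end{definition}
Both $L_{nor}$ and $\sqrt nL_{res}$ are bulk constants, as is any number larger than a bulk constant. Much smaller values are possible. Suppose that the eigenvalues above $1$ are at most $n$, and that the projection $\Pi$ onto their eigenspace satisfies $\|\Pi P_j\|^2\le C/k$. If $k\ge Cn^3$, then $L=1$ is a bulk constant, however many such eigenvalues there are.

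\begin{assumption}[Smoothness]\label{ass:smooth}
The functions $f_i$ and $g$ are convex and twice differentiable. The Hessians of $F$ and of each $f_i$ are $\rho$-Lipschitz for a known $\rho\ge0$, and a bulk constant $L$ is known.
\end{assumption}
Quadratics have $\rho=0$. In Sections \ref{sec:alg} and \ref{sec:conv} we assume $n\ge2$ and put $\gamma=L/n$.

\section{Algorithm}\label{sec:alg}
AccDSVR has two layers. The outer layer, Algorithm \ref{alg:outer}, reduces (\ref{problem}) to linear systems. Given $y$ and $\lambda\ge\gamma$, the inner layer must return $s$ with
\begin{equation}\label{inexact}
\|(\nabla^2F(y)+\lambda I)s+\nabla F(y)\|\le\tfrac\lambda4\|s\|.
\end{equation}

\begin{algorithm}[ht]
\caption{AccDSVR}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x_0$ and the number of iterations $N$.
\STATE Set $A_t=t^3$, $a_t=A_t-A_{t-1}$, $v_0=x_0$, $c_2=9N\gamma$ and $c_3=54^2\rho$.
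\STATE Set $\psi_0(x)=\frac{c_2}2\|x-x_0\|^2+\frac{c_3}3\|x-x_0\|^3$.
\FOR{$t=1,\dots,N$}
\STATE $y_t\leftarrow(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t$.
\STATE For $\lambda=\gamma,2\gamma,4\gamma,\dots$, call the inner layer at $(y_t,\lambda)$ until its output $s_t$ has $\rho\|s_t\|\le\lambda/2$.
\STATE $x_t\leftarrow y_t+s_t$.
\STATE $\psi_t(x)\leftarrow\psi_{t-1}(x)+a_t[F(x_t)+\langle\nabla F(x_t),x-x_t\rangle]$ and $v_t\leftarrow\arg\min\psi_t$.
\ENDFOR
\RETURN $x_N$.
\end{algorithmic}
\end{algorithm}
The values $F(x_t)$ do not affect $v_t$ and need not be computed.

For the inner layer, write $H_i=\nabla^2f_i(y)$, $H=\frac1n\sum_iH_i$ and $b=-\nabla F(y)$. Let $s^*=(\nabla^2F(y)+\lambda I)^{-1}b$. We access $H_i$ through \emph{block products} $P_jH_iu$. For a quadratic, a block product is the difference of two queries. In general we use a finite difference, as justified in the proof of Theorem \ref{thm:upper}.

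We give two inner layers. Both work in epochs, beginning with the snapshot $\tilde z=0$. An epoch computes $H\tilde z$ exactly, takes $m$ steps from $z_0=\tilde z$, and makes $z_m$ the next snapshot.

\medskip\noindent\textbf{Lock-Free Inner Layer:} Here $L=\sqrt nL_{res}$ and $g=0$; a smooth regularizer may be included in the components. Put $K_i=H_i+\lambda I$ and $K=H+\lambda I$. Each thread reads a possibly inconsistent copy $\hat z_t$ of the shared vector, draws $i$ and $j$ uniformly and independently, and updates one block:
\begin{equation}\label{async}
z_{t+1}=z_t-\eta kP_j[K_i(\hat z_t-\tilde z)+K\tilde z-b],\qquad\eta=\frac1{400nk\lambda},\quad m=800nk.
\end{equation}
The output is the last snapshot. This is AsySBCDVR applied to the linear system, with a step size that does not involve $L_{nor}$. We use the standard model of additive updates and inconsistent reads.
\begin{assumption}[Bounded delay]\label{ass:delay}
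We have $\hat z_t=z_t-\sum_{u=\max(t-\tau,0)}^{t-1}B_{t,u}(z_{u+1}-z_u)$, where the $B_{t,u}$ are diagonal $0/1$ matrices fixed independently of the sampled indices.
\end{assumption}

\noindent\textbf{Filtered Inner Layer:} This version is sequential and works for any bulk constant. Set $r=\lceil\log_2n\rceil$, $J=\lfloor\log_2k\rfloor$ and $V=144(J+2)r^2kL$. A random matrix $M$ is defined by the following steps, in which all draws are independent.
\begin{enumerate}
\item \textbf{Choose:} Draw $i$ uniformly. Draw a level $\ell\in\{0,\dots,J+1\}$ with probability $2^{-\ell-1}$. With the remaining probability, set $M=0$.
\item \textbf{Filter:} Let $Y_p$ be a product of $p$ coordinate steps $I-P_jH_i/(4L)$, each with a uniform $j$. For $0\le\ell\le J$, let $\Phi_\ell$ be a product of $r$ independent copies of $I-Y_{2^\ell}$. Put $\Phi_{-1}=0$ and $\Phi_{J+1}=I$.
\item \textbf{Sample:} For $\ell\le J$, let $Q_\ell$ be the average of $2^\ell$ copies of $kP_j$, each with a uniform $j$. Put $Q_{J+1}=I$. Set
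\[
M=2^{\ell+1}Q_\ell H_i(\Phi_\ell-\Phi_{\ell-1}).
\]
\end{enumerate}
The matrix $M$ is never formed. Applying it to a vector takes at most $(2r+1)2^\ell$ block products, hence at most $(J+2)(r+1)$ on average. The levels telescope, so $\E M=H$. Roughly speaking, $\Phi_\ell$ retains the eigenvalues above $Lk/2^\ell$. Large eigenvalues are therefore sampled often and on few blocks, while the bulk is sampled rarely and on all blocks.

For this layer put $K=H+\gamma I$ and $D=\nabla^2g(y)+(\lambda-\gamma)I$. Each step uses a fresh $M$:
\begin{equation}\label{filtered}
z_{t+1}=(I+\eta D)^{-1}\big(z_t-\eta[M(z_t-\tilde z)+H\tilde z+\gamma z_t-b]\big),\quad\eta=\frac1{16V},\quad m=\Big\lceil\frac{32V}\gamma\Big\rceil.
\end{equation}
After the last epoch, the output is $s=(I+\eta D)^{-1}(\tilde z-\eta[K\tilde z-b])$.

\section{Convergence Analysis}\label{sec:conv}
We use two pieces of notation.
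\begin{enumerate}
\item For a random vector $u$, define the weak norm
\[
\wn u=\|\E uu^\top\|^{1/2}=\sup_{\|v\|=1}(\E\langle v,u\rangle^2)^{1/2}.
\]
It satisfies the triangle inequality, $\wn{Bu}\le\|B\|\wn u$ for a fixed matrix $B$, and $\E\|u\|^2\le d\wn u^2$. For deterministic $u$ it equals $\|u\|$.
\item For $B\succeq0$, let $\mathcal D(B)=\sum_jP_jBP_j$ be its block diagonal part.
\end{enumerate}
Lemma \ref{lem:async} shows that a lock-free epoch contracts the weak norm of the error. Lemmas \ref{lem:cd}--\ref{lem:epoch} do the same for a filtered epoch. Lemma \ref{lem:outer} treats the outer layer. Throughout, $e_t=z_t-s^*$ and $\tilde e=\tilde z-s^*$.

\begin{lemma}\label{lem:async}
Under Assumption \ref{ass:delay} with $\tau\le(nk)^{1/4}$, an epoch of (\ref{async}) gives $\wn{e_m}^2\le\frac12\wn{\tilde e}^2$.
\end{lemma}
\begin{proof}
Since $\lambda\ge L_{res}/\sqrt n$, we have $\|P_jK_i\|\le2\sqrt n\lambda$, and hence $\|K\|\le2\sqrt{nk}\lambda$. If $u$ is independent of $(i,j)$, then
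\begin{equation}\label{key}
\E\big[(kP_jK_iu)(kP_jK_iu)^\top\big]\preceq k\wn u^2\,\E_i\mathcal D(K_i^2)\preceq4nk\lambda^2\wn u^2I.
\end{equation}
The same holds with $K$ in place of $K_i$.

Put $\sigma=\wn{\tilde e}$, $\Delta_t=z_{t+1}-z_t$, $\delta_t=z_t-\hat z_t$ and $\alpha_t^2=\sigma^2[\frac14+\frac34(1-\eta\lambda)^t]$. We prove by induction that $\wn{e_t}\le\alpha_t$ and $\wn{\Delta_t}\le\sigma/(50\sqrt{nk})$. The bounds on the earlier increments give $\wn{\delta_t}\le\sigma/(50(nk)^{1/4})$. Thus $\wn{\hat z_t-\tilde z}\le3\sigma$. Since $K\tilde z-b=K\tilde e$, (\ref{key}) gives
\[
\wn{\Delta_t}\le2\eta\sqrt{nk}\lambda\,(3\sigma+\sigma)=\sigma/(50\sqrt{nk}).
\]
The conditional mean of $e_{t+1}$ given the past is $(I-\eta K)e_t+\eta K\delta_t$. Fix a unit vector $v$, and let $p=\eta v^\top Kv\in[\eta\lambda,1]$. Then $\|(I-\eta K)v\|^2\le1-p$ and
\[
\eta\|Kv\|\le\sqrt{\eta\|K\|p}\le p\sqrt{\|K\|/\lambda}\le\sqrt2(nk)^{1/4}p.
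\]
Consequently,
\[
\E\langle v,e_{t+1}\rangle^2\le\Big(\alpha_t\sqrt{1-p}+\frac{\sigma p}{35}\Big)^2+\frac{\sigma^2}{2500nk}
\le\alpha_t^2(1-p)+\Big(\frac3{35}+\frac4{25}\Big)\sigma^2p.
\]
The last coefficient is below $1/4$. As $\alpha_t^2\ge\sigma^2/4$ and $p\ge\eta\lambda$, the right side is at most $\alpha_{t+1}^2$. Finally, $m\eta\lambda=2$ gives $\alpha_m^2\le\sigma^2/2$.
\end{proof}

For the next two lemmas fix $i$. Let $X=H_i/(4L)$, let $\Pi$ project onto the eigenspaces of $H_i$ with eigenvalues above $L$, and define $\beta(\Sigma)=\|\mathcal D(X\Sigma X)\|$ for $\Sigma\succeq0$. The function $\beta$ is monotone and subadditive. The definition of a bulk constant gives
\begin{equation}\label{beta}
\beta(\Pi)\le\frac1{16n},\qquad\beta(I)\le\frac18,\qquad\|X\|^2\le\sum_j\|XP_j\|^2\le\frac k8.
\end{equation}
In particular, $U=I-X/k$ satisfies $0\preceq U\preceq I$. Note that $\E Y_p=U^p$.

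\begin{lemma}\label{lem:cd}
Let $\Sigma\succeq0$ commute with $X$, let $p\le k$, and put $\Gamma_p=\E[(Y_p-U^p)\Sigma(Y_p-U^p)^\top]$. Then
\[
\Gamma_p\preceq2\beta(\Sigma)I\qquad\text{and}\qquad X\Gamma_pX\preceq2\beta(\Sigma)X.
\]
\end{lemma}
\begin{proof}
For every $B\succeq0$,
\[
\E_j[(I-P_jX)B(I-P_jX)^\top]=UBU+\tfrac1k\mathcal D(XBX)-\tfrac1{k^2}XBX\preceq UBU+\tfrac1k\beta(B)I.
\]
Apply this to $B=\E Y_p\Sigma Y_p^\top=U^{2p}\Sigma+\Gamma_p$, and use $U^{2p}\Sigma\preceq\Sigma$. We obtain
\[
\Gamma_{p+1}\preceq U\Gamma_pU+\tfrac1k\big(\beta(\Sigma)+\beta(\Gamma_p)\big)I,\qquad\Gamma_0=0.
\]
We claim that $\Gamma_p\preceq\frac2k\beta(\Sigma)\sum_{u<p}U^{2u}$ for $p\le k$. If this holds for $p$, then $\Gamma_p\preceq2\beta(\Sigma)I$, so $\beta(\Gamma_p)\le\beta(\Sigma)$ by (\ref{beta}). The recursion then gives the claim for $p+1$. The second assertion follows from the claim and from $\frac1kX\sum_{u<p}U^{2u}\preceq(I-U)\sum_{u<p}U^u\preceq I$.
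\end{proof}

\begin{lemma}\label{lem:filter}
For $-1\le\ell\le J$,
\[
\beta(\E\Phi_\ell\Phi_\ell^\top)\le\frac1{2n},\qquad
X\,\E[(I-\Phi_\ell)(I-\Phi_\ell)^\top]X\preceq\frac{3r^2k}{2^\ell}X.
\]
\end{lemma}
\begin{proof}
The case $\ell=-1$ follows from $X^2\preceq kX$. Otherwise let $p=2^\ell$, and write $\Phi_\ell=Z_r\cdots Z_1$ with independent copies $Z_t$ of $Z=I-Y_p$. The matrix $I-U^p$ is positive semidefinite and is bounded above by both $I$ and $X$. Therefore $(I-U^p)^2$ is at most $1/16$ on the kernel of $\Pi$ and at most $1$ on its range. For $u,h\ge0$, Lemma \ref{lem:cd} and (\ref{beta}) give
\[
\E Z(uI+h\Pi)Z^\top\preceq\Big(\frac u{16}+\frac u4+\frac h{8n}\Big)I+(u+h)\Pi.
\]
Hence $\Sigma_t=\E[(Z_t\cdots Z_1)(Z_t\cdots Z_1)^\top]\preceq u_tI+h_t\Pi$, where
\[
u_0=1,\quad h_0=0,\qquad u_{t+1}=\frac{u_t}2+\frac{h_t}{8n},\qquad h_{t+1}=h_t+u_t.
\]
For $t\le r\le n$, induction gives $u_t\le2^{-t}+1/n$ and $h_t=\sum_{t'<t}u_{t'}\le2+t/n\le3$. Thus $\Sigma_t\preceq5I$ and $\beta(\Sigma_r)\le\frac2{8n}+\frac3{16n}\le\frac1{2n}$, which is the first assertion.

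For the second, use $I-\Phi_\ell=\sum_{t=1}^r(I-Z_t)Z_{t-1}\cdots Z_1$ and $(\sum_tB_t)(\sum_tB_t)^\top\preceq r\sum_tB_tB_t^\top$. The left side of the assertion is then at most
\[
5r^2X\,\E[Y_pY_p^\top]X\preceq5r^2\Big(X^2U^{2p}+\frac X4\Big),
\]
by Lemma \ref{lem:cd} with $\Sigma=I$. Since $x(1-x/k)^{2p}\le k/(5p)$ on $[0,k]$ and $p\le k$, this is at most $3r^2(k/p)X$.
\end{proof}

\begin{lemma}\label{lem:epoch}
We have $\E MM^\top\preceq V(H+\gamma I)$, and an epoch of (\ref{filtered}) gives $\wn{e_m}^2\le\frac12\wn{\tilde e}^2$.
\end{lemma}
\begin{proof}
Fix $i$ and put $B_\ell=H_i\E[(\Phi_\ell-\Phi_{\ell-1})(\Phi_\ell-\Phi_{\ell-1})^\top]H_i$. Writing the difference as $(I-\Phi_{\ell-1})-(I-\Phi_\ell)$, the second part of Lemma \ref{lem:filter} gives
\[
B_\ell\preceq72r^2k2^{-\ell}LH_i\qquad(0\le\ell\le J+1).
\]
For $\ell\le J$, the first part gives $\mathcal D(B_\ell)\preceq(32L^2/n)I$. Moreover, for $\ell\le J$,
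\[
\E Q_\ell B_\ell Q_\ell=(1-2^{-\ell})B_\ell+k2^{-\ell}\mathcal D(B_\ell).
\]
So $\E Q_\ell B_\ell Q_\ell\preceq72r^2k2^{-\ell}L(H_i+\gamma I)$ at every level, including $J+1$. Multiplying by $2^{\ell+1}$, summing over $\ell$ and averaging over $i$ proves the first assertion.

Recall that $K=H+\gamma I$. By (\ref{beta}), $\|K\|\le\sqrt{2k}L+\gamma\le V$, so $\eta K\preceq I$. The error satisfies
\[
e_{t+1}=(I+\eta D)^{-1}\big[(I-\eta K)e_t-\eta(M-H)(e_t-\tilde e)\big].
\]
Let $\sigma=\wn{\tilde e}$ and $\alpha_t^2=\sigma^2[\frac14+\frac34(1-\eta\gamma)^t]$, and suppose that $\wn{e_t}\le\alpha_t$. The matrix $M-H$ is centered and independent of $(e_t,\tilde e)$, and $\wn{e_t-\tilde e}\le2\sigma$. The second-moment matrix of the bracket is therefore at most
\[
\alpha_t^2(I-\eta K)^2+4\sigma^2\eta^2VK\preceq\alpha_t^2I-\Big(\alpha_t^2-\frac{\sigma^2}4\Big)\eta K\preceq\alpha_{t+1}^2I.
\]
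Since $\|(I+\eta D)^{-1}\|\le1$, we get $\wn{e_{t+1}}\le\alpha_{t+1}$. Finally, $m\eta\gamma\ge2$.
\end{proof}

\begin{lemma}\label{lem:outer}
Suppose that every call of the inner layer satisfies (\ref{inexact}), and let $\Omega=\frac92N\gamma R^2+972\rho R^3$. Then $F(x_N)-F^*\le\Omega/N^3$. Each iteration of Algorithm \ref{alg:outer} makes $O(\log(2+\rho N\sqrt{\Omega/\gamma^3}))$ calls.
\end{lemma}
\begin{proof}
Fix $t$, let $\lambda$ be the accepted value, and put $G=\|\nabla F(x_t)\|$. Taylor's formula and (\ref{inexact}) give
\[
\|\nabla F(x_t)+\lambda s_t\|\le\tfrac\lambda4\|s_t\|+\tfrac\rho2\|s_t\|^2\le\tfrac\lambda2\|s_t\|.
\]
Hence $G\ge\lambda\|s_t\|/2$. Squaring gives $\langle\nabla F(x_t),y_t-x_t\rangle\ge G^2/(2\lambda)+\frac38\lambda\|s_t\|^2$.

Suppose that $\lambda>\gamma$. The trial $s'$ at $\lambda/2$ was rejected, so $\rho\|s'\|>\lambda/4$. By (\ref{inexact}), each trial $s$ is within $\|s\|/4$ of the exact solution. Halving $\lambda$ at most doubles the norm of the exact solution, so $\|s'\|\le\frac{10}3\|s_t\|$. It follows that $\lambda^2\le27\rho G$. In all cases,
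\begin{equation}\label{progress}
\langle\nabla F(x_t),y_t-x_t\rangle\ge\min\Big\{\frac{G^2}{2\gamma},\frac{G^{3/2}}{2\sqrt{27\rho}}\Big\}+\frac38\gamma\|s_t\|^2,
\end{equation}
where the second entry is omitted if $\rho=0$.

The function $\frac13\|\cdot\|^3$ exceeds its tangent at $v$ by at least $\frac16\|x-v\|^3$ \citep[Lemma 4]{nesterov08}. Thus $\psi_{t-1}(x)\ge\min\psi_{t-1}+\frac{c_2}2\|x-v_{t-1}\|^2+\frac{c_3}6\|x-v_{t-1}\|^3$, and
\[
\min\psi_t\ge\min\psi_{t-1}+a_t[F(x_t)+\langle\nabla F(x_t),v_{t-1}-x_t\rangle]-\min\Big\{\frac{a_t^2G^2}{2c_2},\frac{(a_tG)^{3/2}}{\sqrt{c_3}}\Big\}.
\]
Because $a_t\le3t^2$, the last minimum is at most $A_t$ times the minimum in (\ref{progress}). Convexity gives $F(x_{t-1})\ge F(x_t)+\langle\nabla F(x_t),x_{t-1}-x_t\rangle$. By the definition of $y_t$, the quantity $\min\psi_t-A_tF(x_t)$ therefore increases by at least $\frac38\gamma\|s_t\|^2$ at step $t$. It starts at zero.

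Let $x^*$ be the solution nearest to $x_0$. Convexity gives $\psi_t(x^*)\le A_tF^*+\Omega$, so
\[
A_t(F(x_t)-F^*)+\frac{c_2}2\|v_t-x^*\|^2+\frac38\gamma\sum_{u\le t}\|s_u\|^2\le\Omega.
\]
This proves the rate. It also bounds $\|v_t-x^*\|$ and $\|s_t\|$ by $B=2\sqrt{\Omega/\gamma}$, whence $\|y_t-x^*\|\le tB\le NB$. Expanding $\nabla F(x^*)=0$ around $y_t$ bounds the norm of the exact solution of a trial system by $NB+\rho(NB)^2/(2\lambda)$. Every trial with $\lambda\ge4\rho NB$ is therefore accepted.
\end{proof}

Below, $\Ot$ hides a fixed polynomial in the logarithms of $d$, $n$, $1/\delta$ and the ratios of the other parameters.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:smooth} hold, and let $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, AccDSVR with the filtered inner layer finds $x$ with $F(x)-F^*\le\varepsilon$. Its expected number of queries is
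\begin{equation}\label{rate1}
\Ot\Big(nk+k\sqrt{nLR^2/\varepsilon}+nk(\rho R^3/\varepsilon)^{1/3}\Big).
\end{equation}
Under Assumption \ref{ass:osc}, the restarted method needs
\begin{equation}\label{rate2}
\Ot\Big(nk+k\sqrt{nL/\mu}+nk(\rho R/\mu)^{1/3}\Big).
\end{equation}
If $g=0$ and $L=\sqrt nL_{res}$, the same bounds hold for the lock-free inner layer, under Assumption \ref{ass:delay} with any $\tau\le(nk)^{1/4}$.
\end{theorem}
\begin{proof}
Condition on the input of an inner call. By Lemma \ref{lem:async} or \ref{lem:epoch}, after $q$ epochs
\[
\E\|\tilde e\|^2\le d\,2^{-q}\|s^*\|^2.
\]
This is the only place where the dimension enters.

In the filtered layer, $\|s-s^*\|\le\|\tilde e\|$, and the residual $(K+D)s-b=(K-\eta^{-1}I)(s-\tilde z)$ has norm at most $32V\|\tilde e\|$. If $\|\tilde e\|\le\gamma\|s^*\|/(512V)$, then (\ref{inexact}) holds even with $\lambda/8$ in place of $\lambda/4$. In the lock-free layer the residual is at most $2\sqrt{nk}\lambda\|\tilde e\|$, and $\|\tilde e\|\le\|s^*\|/(32\sqrt{nk})$ has the same effect. By Markov's inequality, $q=O(\log(dn/\delta'))$ epochs suffice with probability $1-\delta'$. A lock-free epoch costs $O(nk)$ block products. A filtered epoch costs $O(nk\,r^3(J+2)^2)$ in expectation, since $V/\gamma=144(J+2)r^2nk$.

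If $\rho>0$, replace $P_jH_iu$ by $P_j[\nabla f_i(y+hu)-\nabla f_i(y)]/h$ with $h=\zeta/\|u\|$. The error is at most $\rho\zeta\|u\|/2$. An inner call has a known bound on its number of steps. These steps are affine, with bounded linear parts, and their constant terms are bounded multiples of $\|s^*\|$ in norm; for (\ref{filtered}), note that $\|\eta(I+\eta D)^{-1}b\|\le2\|s^*\|$. A sufficiently small $\zeta$, depending only on known parameters, therefore changes the iterates and the residual formulas above by an arbitrarily small multiple of $\|s^*\|$. The margin between $\lambda/8$ and $\lambda/4$ absorbs this change.

Cap the number of calls by the bound of Lemma \ref{lem:outer}, and choose $\delta'$ by a union bound. Each outer iteration then costs $\Ot(nk)$ queries. Taking $N=\lceil C\sqrt{\gamma R^2/\varepsilon}+C(\rho R^3/\varepsilon)^{1/3}\rceil$ proves (\ref{rate1}).

Under Assumption \ref{ass:osc}, the choice $N=\lceil C\sqrt{\gamma/\mu}+C(\rho R/\mu)^{1/3}\rceil$ gives $F(x_N)-F^*\le\mu R^2/8$, so $\operatorname{dist}(x_N,S)\le R/2$. Restarting $O(\log(2+\mu R^2/\varepsilon))$ times proves (\ref{rate2}).
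\end{proof}

If the algorithm may choose its coordinates, no condition on eigenvectors is needed.

\begin{corollary}\label{cor:dir}
Suppose that a query returns a directional derivative $\langle u,\nabla f_i(x)\rangle$. In Assumption \ref{ass:smooth}, replace the bulk condition by $\|(\nabla^2f_i(x))_{>L}\|_F^2\le dL^2/n$. Then (\ref{rate1}) and (\ref{rate2}) hold with $k=d$.
\end{corollary}
\begin{proof}
Use a fresh uniformly random orthonormal basis for each inner call. For a uniform unit vector $u$ and a fixed $B$, concentration on the sphere gives $\|Bu\|^2\le C\log(2/\delta')\|B\|_F^2/d$ with probability $1-\delta'$. By a union bound, $\Ot(L)$ is a bulk constant for the Hessians used in that call.
\end{proof}
For example, suppose that $d\ge n$ and that the $t$-th eigenvalue of each Hessian is at most $L_{nor}t^{-a}$, for a fixed $a\in(0,1/2)$. Then Corollary \ref{cor:dir} applies with $L=O(L_{nor}(n/d)^a)$.

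\section{Optimality Analysis}\label{sec:opt}
In this section $n,k\ge1$ and $x_0=0$. An algorithm may be randomized, may query any points and may perform any computation. We call $(i,j)$ the \emph{label} of a query, and let $\mathcal A$ be the set of the $nk$ labels. In both hard instances, the solution is spread over words in this alphabet, and a word is reached only when its letters have been queried in order. Lemma \ref{lem:words} limits the number of such words, and Lemma \ref{lem:gauss} applies it to a Gaussian quadratic.

\begin{lemma}\label{lem:words}
Fix a sequence of $T$ labels. Draw an infinite word with independent uniform letters, and let $\chi$ be the length of its longest prefix that is a subsequence of the fixed sequence. Then $\E[\chi+1]\le2T/(nk)+2$.
\end{lemma}
\begin{proof}
Extend the fixed sequence by cycling through $\mathcal A$, and match the word greedily. From any position, different letters have different positive waiting times. Each conditional expected wait is thus at least $(nk+1)/2$. The bounded stopping time $\chi+1$ is the index of the first letter matched after position $T$, and this match occurs by position $T+nk$. Optional stopping gives $\frac{nk+1}2\E[\chi+1]\le T+nk$.
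\end{proof}

Let $d$ be a multiple of $nk$, and let $A\in\R^{d\times d}$ have independent $N(0,1/d)$ entries. Divide its rows into $n$ equal groups $A_i$, and divide each $A_i$ into $k$ equal column blocks $A_{ij}$. Let $b$ be the first coordinate vector. For $0<\lambda\le9$, consider
\begin{equation}\label{gauss}
f_i(x)=\frac n2\|A_ix\|^2-\langle b,x\rangle,\qquad g(x)=\frac\lambda2\|x\|^2.
\end{equation}
Put $\Delta=-F^*$. Define $q\in(0,1)$ by $q+1/q=2+\lambda$, and put $\Delta^\circ=q/(2(1-q))$. We have $q\ge1/11$, $1-q=\sqrt{\lambda q}$ and $\log(1/q)\le\sqrt\lambda$.

\begin{lemma}\label{lem:gauss}
Let an algorithm make $T$ queries to (\ref{gauss}) and output $\hat x$. Put $\theta=q^{4T/(nk)+4}$. With probability at least $1-Cnk(T+1)/(\lambda\theta\sqrt d)$,
\[
|\Delta-\Delta^\circ|\le\theta\Delta^\circ/16\qquad\text{and}\qquad F(\hat x)-F^*\ge\theta\Delta/3.
\]
\end{lemma}
\begin{proof}
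We use Gaussian conditioning as in \citet{bolthausen} and \citet{simchowitz}. The operators $S_e$ below are finite analogues of the creation operators of free probability \citep{voiculescu}. Fix the algorithm's random seed and put $N=4nk(T+1)$. We may assume $N<d/\max(n,k)$, since otherwise the probability bound is vacuous for large $C$.

\emph{Step 1: revealing $A$.} Call the $k$ column spaces and the $n$ row spaces \emph{cells}. For an edge $e=(j\to i)$, put $A_e=A_{ij}$ and $\sigma_e=n^{-1/2}$. For its reverse $\bar e=(i\to j)$, put $A_{\bar e}=A_{ij}^\top$ and $\sigma_{\bar e}=k^{-1/2}$. Each cell has an orthonormal list; initially the only listed vector is $b$. To \emph{register} a vector is to append its normalized component orthogonal to the list, if that component is nonzero.

Each directed edge $e$ also has a subspace $Z_e$, initially zero. To \emph{multiply} a vector in the span of a list along $e$, do nothing if it lies in $Z_e$. Otherwise let $z$ be its normalized component orthogonal to $Z_e$. Reveal and register $A_ez$, call the new list vector $h$, and add $z$ to $Z_e$.

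To answer a query $(i,j,x)$, register all blocks of $x$, multiply them along all edges leaving their cells, and then multiply $A_ix$ along $i\to j$. Treat $\hat x$ likewise, omitting the last operation. At most $N$ vectors are listed in total.

Let $R_e=\Pi_{Z_{\bar e}}^\perp A_e\Pi_{Z_e}^\perp$, where $\Pi^\perp_Z$ projects onto the orthogonal complement of $Z$. Given everything revealed, the $nk$ matrices $R_{j\to i}$ are distributed as independent Gaussian matrices with these projections applied. This follows by induction, because a multiplication reveals exactly $\xi=R_ez$, which is independent of $R_e(I-zz^\top)$.

Suppose that the target cell has dimension $p=\sigma_e^2d$ and that its list has $l<N$ vectors. The component of $\xi$ along the list has expected squared norm at most $l/d$. The other component is $h$ times $d^{-1/2}$ times a chi variable $\chi_{p-l}$. We have
\begin{equation}\label{chi}
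\E(\chi_{p-l}-\sqrt p)^2\le\E(\chi_{p-l}^2-p)^2/p\le l+2.
\end{equation}
Hence $\E\|\xi-\sigma_eh\|^2\le2N/d$.

Define $S_e=\sum hz^\top$, summing over the multiplications along $e$. These are partial isometries, and their ranges are orthogonal to each other and to $b$. A multiplication along $e$ subtracts $\xi z^\top$ from $R_e$, and one along $\bar e$ subtracts $z\xi^\top$. The final $R_e$ vanishes on $Z_e$. Summing these changes gives
\begin{equation}\label{free}
A\hat x=y+E\hat x,\qquad y_i=\sum_j\big(n^{-1/2}S_{j\to i}+k^{-1/2}S_{i\to j}^\top\big)\hat x_j,
\end{equation}
where $E$ collects the errors $\xi-\sigma_eh$. The vectors $z$ used on one edge are orthonormal, so $\E\|E\|_F^2\le4N^2/d$.

\emph{Step 2: coordinates on words.} For a word $w$, let $j(w)$ be the block index of its last letter, with $j(\emptyset)=1$. Define
\[
h_\emptyset=b,\qquad h_{w,i}=S_{j(w)\to i}h_w,\qquad h_{w(i,j)}=S_{i\to j}h_{w,i},\qquad c(w)=\langle h_w,\hat x\rangle.
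\]
On the direct sum of all cells, $bb^\top+\sum_eS_eS_e^\top\preceq I$. Induction on the length shows that the sum of $hh^\top$ over all vectors just defined is at most $I$. By (\ref{free}), $\langle h_{w,i},y\rangle=n^{-1/2}c(w)+k^{-1/2}\sum_jc(w(i,j))$. Consequently,
\begin{align*}
\tfrac12\|y\|^2+\tfrac\lambda2\|\hat x\|^2-\langle b,\hat x\rangle\ge\Psi(c):={}&\tfrac12\sum_{w,i}\Big(n^{-1/2}c(w)+k^{-1/2}\sum_jc(w(i,j))\Big)^2\\
&+\tfrac\lambda2\sum_wc(w)^2-c(\emptyset).
\end{align*}
Substitution in the stationarity equations shows that the minimizer of $\Psi$ over square-summable $c$ is $c^\circ(w)=2\Delta^\circ(-q/\sqrt{nk})^{|w|}$. Its value is $-\Delta^\circ$.

In each term $hz^\top$ of $S_e$, the vector $z$ is a combination of vectors listed before $h$. Thus $h_w\ne0$ requires multiplications along the successive edges of $w$, in chronological order. Only a query labelled $(i,j)$ multiplies along $i\to j$. Hence $c(w)=0$ unless $w$ is a subsequence of the query labels. Strong convexity, Lemma \ref{lem:words} and Jensen's inequality give, for every realization,
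\begin{equation}\label{treegap}
\Psi(c)+\Delta^\circ\ge\frac\lambda2\|c-c^\circ\|^2\ge\frac{2\lambda(\Delta^\circ)^2}{1-q^2}\,\E q^{2(\chi+1)}\ge\frac{\theta\Delta^\circ}{1+q}\ge\frac{\theta\Delta^\circ}2,
\end{equation}
where the expectation is over the random word only.

\emph{Step 3: the optimal value.} Householder bidiagonalization fixes $b$ on the right and transforms $A$ into an upper bidiagonal matrix $B$. Row $t\ge0$ of $B$ has entries distributed as $\chi_{d-t}/\sqrt d$ and $\chi_{d-t-1}/\sqrt d$ \citep{dumitriu}. Extend $B$ by zeros, and let $B^\circ$ be the infinite bidiagonal matrix of ones. By (\ref{chi}), each entry of $B-B^\circ$ in row or column $t$ has second moment at most $(t+3)/d$.

Let $x=(B^\top B+\lambda I)^{-1}b$, and define $x^\circ$ likewise. Then $\|x\|\le1/\lambda$, $\|Bx\|\le\lambda^{-1/2}$, $x^\circ_t=2\Delta^\circ(-q)^t$ and $(B^\circ x^\circ)_t=q(-q)^t$. The resolvent identity reads
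\[
2(\Delta-\Delta^\circ)=\langle x,(B^\circ-B)^\top B^\circ x^\circ\rangle+\langle Bx,(B^\circ-B)x^\circ\rangle.
\]
Since $\sum_t(t+3)q^{2t}\le C/\lambda$ and $\Delta^\circ=\sqrt q/(2\sqrt\lambda)$, we get $\E|\Delta-\Delta^\circ|\le C\Delta^\circ/(\lambda\sqrt d)$.

\emph{Step 4: conclusion.} By Markov's inequality, with the stated probability we have $|\Delta-\Delta^\circ|\le\theta\Delta^\circ/16$ and $\kappa:=\|E\|_F/\sqrt\lambda\le\theta/128$. If $F(\hat x)>0$, the gap exceeds $\Delta$ and we are done. Otherwise Cauchy--Schwarz in the norm of $A^\top A+\lambda I$ gives $\|A\hat x\|^2+\lambda\|\hat x\|^2\le8\Delta$. Then (\ref{free}) gives $\|y\|^2-\|A\hat x\|^2\le(\kappa+\kappa^2)8\Delta$, so $\Psi(c)\le F(\hat x)+8\kappa\Delta$. By (\ref{treegap}),
\[
F(\hat x)+\Delta\ge\frac7{16}\theta\Delta^\circ-\frac{\theta\Delta}{16}\ge\Big(\frac7{17}-\frac1{16}\Big)\theta\Delta\ge\frac{\theta\Delta}3.\qedhere
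\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let positive constants satisfy (\ref{admissible}), and put $L_*=\min\{L_{nor},\sqrt nL_{res},nL_{\max}\}$. Let $0<\mu\le L_*/n$ and $0<\varepsilon\le c_0\mu R^2$, where $c_0>0$ is universal. There is a dimension $d$, polynomial in $n$, $k$, $L_*/\mu$ and $\mu R^2/\varepsilon$, with the following property. Consider the problems with convex quadratic components having these constants, $g=\frac\mu2\|x\|^2$ and $\|x^*\|\le R$. Any algorithm that solves each of them to accuracy $\varepsilon$ with probability at least $1/2$ needs at least
\[
\frac k{24}\sqrt{\frac{nL_*}\mu}\,\log\frac{\mu R^2}\varepsilon
\]
queries in the worst case.
\end{theorem}
\begin{proof}
Put $\nu=\min(n,k)$. By (\ref{admissible}), $L_*=\min\{L_{nor},\sqrt\nu L_{res},\nu L_{\max}\}$. A standard Gaussian $p\times p'$ matrix has norm above $\sqrt p+\sqrt{p'}+t$ with probability at most $e^{-t^2/2}$ \citep{davidson}. Therefore $\|A\|\le3$ and all $\|A_{ij}\|\le3/\sqrt\nu$, except with probability $(nk+1)e^{-d/(2\nu)}$.

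Let $\alpha=L_*/(9n)$ and $\lambda=\mu/\alpha\le9$. Replace each function $\phi(x)$ in (\ref{gauss}) by $\alpha a^2\phi(x/a)$, where $\alpha a^2\Delta^\circ=\mu R^2/4$. On the event above, the Hessians $n\alpha A_i^\top A_i$ have normal, block restricted and block coordinate constants at most $L_*$, $L_*/\sqrt\nu$ and $L_*/\nu$. On the event of Lemma \ref{lem:gauss}, the initial gap lies in $[\mu R^2/5,\mu R^2/2]$, so $\|x^*\|\le R$. The instance then belongs to the class.

If $T$ is below the stated bound, then $\log(1/q)\le\sqrt\lambda$ gives
\[
\theta\ge e^{-12}\sqrt{\varepsilon/(\mu R^2)}\ge16\varepsilon/(\mu R^2)
\]
for $c_0=e^{-24}/256$. The final gap is at least $\theta\mu R^2/15>\varepsilon$. A polynomial $d$ makes both events hold with probability at least $0.9$. Hence the algorithm fails with probability above $1/2$ on some instance of the class.
\end{proof}

Theorem \ref{thm:upper} with $L=\min\{L_{nor},\sqrt nL_{res}\}$ and the second bound in (\ref{parents}) match Theorem \ref{thm:lower} up to logarithms. Taking $\mu=\varepsilon/(c_0R^2)$ also gives the lower bound $\Omega(k\sqrt{nL_*R^2/\varepsilon})$ for general convex quadratics, whenever $\varepsilon\le c_0L_*R^2/n$.

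\begin{corollary}\label{cor:sep}
Let $n\ge2$, $k\ge n^3$, $0<\mu\le L$ and $\varepsilon=c_0\mu R^2$. Consider quadratics with bulk constant $L$, $g=\frac\mu2\|x\|^2$ and $\|x^*\|\le R$, in dimension polynomial in $n$, $k$ and $L/\mu$. An algorithm that uses only whole gradients $\nabla f_i$, at $k$ queries each, needs $\Omega(nk\sqrt{L/\mu})$ queries. So does an algorithm that uses only exact block gradients $P_j\nabla f$, at $n$ queries each. AccDSVR needs $\Ot(nk+k\sqrt{nL/\mu})$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:lower} with one block and all three constants equal to $nL$. It gives a lower bound of $\Omega(n\sqrt{L/\mu})$ component gradients. Compose each component with the map $(x_1,\dots,x_k)\mapsto k^{-1/2}\sum_jx_j$. The new block restricted constant is at most $nL/\sqrt k\le L/\sqrt n$, so $L$ is a bulk constant. The optimal value and the norm of the solution are unchanged, and the map sends $\varepsilon$-solutions to $\varepsilon$-solutions. Each new component gradient is simulated by one old one. This proves the first claim.

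For the second, apply Theorem \ref{thm:lower} with one component and all three constants equal to $L$, and repeat that component $n$ times. The last claim is Theorem \ref{thm:upper}.
\end{proof}

At $\mu=L/n$, each single kind of sampling thus needs $\Omega(\sqrt n)$ passes, while AccDSVR needs polylogarithmically many. We now show that the dimension must appear in that polylogarithm.

\begin{theorem}\label{thm:dim}
Let $n\ge2$, $k\ge n^2$, and let $m\ge128$ be an integer. There is a distribution of convex quadratic problems with $L_{res}\le4$, $g=\frac\mu2\|x\|^2$, $\mu=m^{-2}$ and $d\le(nk)^{Cm}$ on which $\|x^*\|$ is constant and every algorithm making at most $nkm/128$ queries has
\[
\E\|\hat x-x^*\|^2\ge\|x^*\|^2/4.
\]
\end{theorem}
\begin{proof}
Let $T=\lfloor nkm/128\rfloor$. Introduce variables $v_w$ for words with $|w|\le m$, and $u_w$ for $1\le|w|\le m$. Place both in block $j(w)$, and call the set of variables $\mathcal V$. Define
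\[
f_i=\frac12\sum_{|w|<m}\Big(v_w-\frac1{\sqrt{nk}}\sum_{a\in\mathcal A}u_{wa}\Big)^2+\frac n{2k}\sum_{|w|<m}\Big(\sum_j(u_{w(i,j)}-v_{w(i,j)})\Big)^2-v_\emptyset.
\]
Within each sum, different terms use disjoint variables. The Hessian of the first sum has norm $2$, and the second has block restricted constant $2n/\sqrt k$. Thus $L_{res}\le4$.

By symmetry, the minimizer of $F$ has the form $v_w=(nk)^{-|w|/2}\phi_{2|w|}$ and $u_w=(nk)^{-|w|/2}\phi_{2|w|-1}$. The vector $\phi$ minimizes
\[
\tfrac12\sum_{t<2m}(\phi_t-\phi_{t+1})^2+\tfrac\mu2\sum_{t\le2m}\phi_t^2-\phi_0.
\]
Hence $\phi_t$ is a positive multiple of $\cosh((2m+\frac12-t)\omega)$, where $2\cosh\omega=2+\mu$ and so $\omega\le1/m$. In particular, $\phi_0/4\le\phi_t\le\phi_0$ and $\|x^*\|^2\ge m\phi_0^2/8$.

Start with $\mathcal S=\{v_\emptyset\}$. At a query labelled $(i,j)$, add to $\mathcal S$ every variable of block $j$ that shares a term of $f_i$ with a member of $\mathcal S$. The variable $v_w$ separates the variables indexed by proper extensions of $w$ from all the others. Therefore $u_{wa}$ and $v_{wa}$ can enter $\mathcal S$ only after $v_w$, and $v_{wa}$ can enter only at a query labelled $a$. If $v_w$ or $u_{wa}$ belongs to $\mathcal S$, then $w$ is a subsequence of the labels. By Lemma \ref{lem:words}, for every sequence of $T$ labels,
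\begin{equation}\label{mass}
\|x^*_{\mathcal S}\|^2\le2\phi_0^2\,\E[\chi+1]\le m\phi_0^2/16\le\|x^*\|^2/2.
\end{equation}

To handle arbitrary algorithms we use random rotations, following the idea of \citet{ws}. Replace every variable by a row in $\R^p$, where $p=2(T+1)|\mathcal V|$. Replace the squares by squared norms and the linear term by $\langle v_\emptyset,\mathbf e\rangle$, for a unit vector $\mathbf e$. The constants are unchanged, and the solution is $x^*\otimes\mathbf e$. Present each block in an independent uniformly random orthonormal basis, and give the algorithm the linear term.

Work in the original coordinates, and treat the output as query $T+1$. Let $\mathcal K_j$ be spanned by the block-$j$ parts of the linear term and of all earlier queries and answers. Given these vectors and their rotated images, the rotations remain independent and uniform on the complements of the $\mathcal K_j$. The component of a new query orthogonal to $\mathcal K_j$ thus has a uniform direction. We may generate it by projecting a fresh Gaussian matrix $G_j$, so that block $j$ of the query lies in $\mathcal K_j+\operatorname{span}(G_j)$.

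Let $W\subset\R^p$ be spanned by the rows of all these Gaussian matrices. By induction, every row of a query or an answer whose index is outside the current $\mathcal S$ lies in $W$. For queries this follows from the previous paragraph, and for answers from the definition of $\mathcal S$. Hence (\ref{mass}) gives
\[
\|\hat x-x^*\otimes\mathbf e\|^2\ge\tfrac12\|x^*\|^2\operatorname{dist}(\mathbf e,W)^2.
\]
The space $W$ is spanned by $p/2$ independent Gaussian vectors, so $\E\operatorname{dist}(\mathbf e,W)^2=1/2$. Finally, $d=p|\mathcal V|\le(nk)^{Cm}$.
\end{proof}

For $k=n^2$ and $m=\lceil n^{1/4}\rceil$, the expression $nk+kn^{3/4}\sqrt{L_{res}/\mu}$ amounts to $O(1)$ passes. For large $n$, Theorem \ref{thm:dim} requires $\Omega(m)=\Omega(\log d/\log n)$ passes.

\section{Conclusion}\label{sec:concl}
Sampling components and blocks together can be polynomially faster than any method that samples only one of them. AccDSVR attains the accelerated finite-sum rate with a bulk constant in place of the largest Hessian eigenvalue. For ill-conditioned quadratics in polynomial dimension, the complexity is governed by $\min\{L_{nor},\sqrt nL_{res},nL_{\max}\}$, and the middle term is attained by using the lock-free update of \citet{gu} inside an accelerated outer loop. The gain requires a dependence on the dimension, and a logarithmic one suffices. Whether it extends to nonsmooth regularizers, or to objectives without Lipschitz Hessians, remains open.

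\end{document}
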